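# Counting Stable Linear Complementarity Problems: There Are $2^{n^4+O(n^3\log n)}$ Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonsmooth bifurcations of a linear complementarity problem are governed by its complementary cones. Miranda-Villatoro, Castaños and Franci introduced a topological equivalence between cone configurations and found five stable classes in dimension two. We ask how large this classification is in dimension $n$, and prove that the number of stable classes is $2^{n^4+O(n^3\log n)}$. The same estimate holds for the stable classes that meet any given neighborhood of $-I$, and for those that contain an entrywise positive matrix. By comparison, the minors of an $n\times n$ matrix have only $2^{O(n^3)}$ sign patterns. The lower bound combines a topological rigidity theorem with a construction in which almost every entry of the matrix carries about $n^2$ bits of topological information.

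**Keywords.** Bifurcations, linear complementarity problems, structural stability, asymptotic enumeration.

## 1. Introduction

Linear complementarity problems (LCPs) describe equilibria of diode circuits, mechanical contacts, markets and quadratic programs [1]. An LCP is specified by a matrix $M$ and a vector $q$. As $q$ moves, solutions appear and disappear when it crosses facets of the complementary cones of $M$. The configuration of these cones is therefore the basic object in a bifurcation theory of LCPs.

Such a theory was initiated by Miranda-Villatoro, Castaños and Franci [2], [3]. They call two matrices equivalent when a homeomorphism matches the Boolean algebras generated by their cones, and they call a matrix stable when it is equivalent to all nearby ones. For $n=2$ they list five stable classes [2, Section 8]. In this paper we ask for the number $\mathrm{st}(n)$ of stable classes in dimension $n$.

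The closest enumeration that we know is due to Foniok, Gärtner, Klaus and Sprecher [4], who showed that LCPs with $P$-matrices induce $2^{\Theta(n^3)}$ orientations of the $n$-cube. It gives no lower bound here, because all $P$-matrices are equivalent. The bound of Goodman and Pollack [5] for point configurations shows that the columns of $[I,-M]$ have $2^{O(n^3)}$ order types. The stability criterion of [2, Theorem 6.7] would likewise imply $\mathrm{st}(n)\le 2^{O(n^3)}$. However, its sufficiency part already fails for $n=3$ (Example 4.2), and the true order of growth is larger.

Our main contribution is the estimate
$$
n^4-n^3\log_2 n-O(n^3)\;\le\;\log_2 \mathrm{st}(n)\;\le\; n^4+O(n^3).
$$
In addition, we show that: *i)* the lower bound is attained arbitrarily close to $-I$, and also among entrywise positive matrices; *ii)* a $p$-dimensional affine family can contain $2^{p(n^2-O(n\log n))}$ inequivalent stable matrices, which for non-degenerate matrices is optimal to leading order in the exponent; *iii)* an explicit list of at most $2^{n^2+n}$ polynomial signs determines the class of a non-degenerate matrix, and every such list of polynomially bounded degree has length at least $2^{n^2-O(n\log n)}$.

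The upper bound uses the sign-pattern method of [5], [6]. For the lower bound we choose matrix entries between consecutive thresholds, as is done in [4]. We obtain enough thresholds from subspaces spanned by $\pm1$ vectors [8], [9], the tool with which Zuev counted threshold functions [10]. The remaining difficulty is that a homeomorphism need not respect the labels of the exponentially many facets, or even map facets to facets. We overcome it with a rigidity theorem for a class of generic matrices that contains our examples.

Section 2 fixes notation. Section 3 recalls the equivalence and gives a sufficient condition for it. Sections 4 and 5 contain the rigidity theorem and the construction, which are applied to the classification problem in Section 6. Proofs are collected in Appendix A.

## 2. Notation

We write $[1..n]=\{1,\dots,n\}$. The submatrix of $A$ with rows in $\alpha$ and columns in $\beta$ is $A_{\alpha,\beta}$, and $A_{\cdot,j}$ is the $j$th column. The cone and the subspace generated by a set of vectors, or by the columns of a matrix, are denoted by $\operatorname{pos}$ and $\operatorname{lin}$. The componentwise positive part of $x$ is $[x]^+$. Logarithms are in base 2, asymptotic statements refer to large $n$, and implied constants are absolute.

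A real matrix is *generic* if its entries are algebraically independent over $\mathbb Q$. Generic matrices are dense and all their minors are non-zero.

## 3. Equivalence of LCPs

### 3.1. Background

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $\mathrm{LCP}(M,q)$ asks for $z\ge0$ with $Mz+q\ge 0$ and $z^\top(Mz+q)=0$. Its solutions correspond to those of $f_M(x)=q$, where $f_M(x)=[x]^+-M[-x]^+$.

The *generators* of $M$ are $e_j=I_{\cdot,j}$ and $m_j=-M_{\cdot,j}$. For $\alpha\subseteq[1..n]$, let $C_M(\alpha)$ have $j$th column $m_j$ if $j\in\alpha$ and $e_j$ otherwise. The *complementary cones* $\operatorname{pos}C_M(\alpha)$ are the images of the orthants under $f_M$. The matrix $M$ is *non-degenerate* if every $C_M(\alpha)$ is nonsingular.

For non-degenerate $M$, a *face* is a face of a complementary cone, labelled by the symbols of its generators. Faces of codimension one and two are *facets* and *ridges*. For $h\notin\alpha$, deleting column $h$ from $C_M(\alpha)$ gives the facet $P(h,\alpha)$, said to be of *type* $h$. There are $n2^{n-1}$ facet labels. The union of all facets is $\mathcal K(M)$.

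**Definition 3.1** ([2]). Let $\mathcal F_M$ be the field of sets generated by the complementary cones of $M$. Two matrices $M,N$ are *LCP-equivalent* if a homeomorphism of $\mathbb R^n$ induces an isomorphism between $\mathcal F_M$ and $\mathcal F_N$. A matrix is *stable* if it is LCP-equivalent to every matrix in some neighborhood of it.

A *stable class* is an LCP-equivalence class containing a stable matrix, and $\mathrm{st}(n)$ is the number of stable classes in $\mathbb R^{n\times n}$. We will place LCP-equivalence between two other relations.

**Definition 3.2.** Non-degenerate matrices $M,N$ are *strongly equivalent* if $f_M=\varphi\circ f_N\circ\psi$ for homeomorphisms $\varphi,\psi$ of $\mathbb R^n$, where $\psi$ maps each orthant onto itself. They are *weakly equivalent* if a homeomorphism of $\mathbb R^n$ maps $\mathcal K(M)$ onto $\mathcal K(N)$.

Strong equivalence implies LCP-equivalence, since $\varphi$ then matches the complementary cones. LCP-equivalence implies weak equivalence, since $\mathcal K(M)$ is the union of the boundaries of the members of $\mathcal F_M$. We prove our upper bounds for strong equivalence and our lower bounds for weak equivalence.

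### 3.2. Explicit conditions for equivalence

For $h\notin\alpha$, let $\ell_{h,\alpha}(q)$ be the determinant of $C_M(\alpha)$ with column $h$ replaced by $q$. Let $\Sigma_n$ be the following list of polynomials in the entries of $M$:

- the $2^n$ determinants $\det C_M(\alpha)$;
- the determinant of the coefficient vectors of any $n$ of the linear forms $\ell_{h,\alpha}$.

Their degrees are at most $n^2$. For $n\ge2$ their number is
$$
2^n+\binom{n2^{n-1}}{n}\le 2^n+(e2^{n-1})^n\le 2^{n^2+n}. \tag{3.1}
$$

**Proposition 3.3.** *If $M$ is non-degenerate and every polynomial in $\Sigma_n$ has the same sign, possibly zero, at $M$ and at $N$, then $M$ and $N$ are strongly equivalent.*

**Corollary 3.4.** *Every generic matrix is stable, and every stable class contains a generic matrix.*

## 4. Topology of the facets

### 4.1. Local structure

Let $F$ be a face of positive codimension. Let $\alpha$ be the set of indices $j$ for which $m_j$ is a generator of $F$, and let $J$ be the set of indices for which neither $e_j$ nor $m_j$ is. Define the Schur complement
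$$
M/F=M_{J,J}-M_{J,\alpha}M_{\alpha,\alpha}^{-1}M_{\alpha,J}.
$$
Its order is the codimension of $F$. It is generic whenever $M$ is, because $M_{J,J}$ can be recovered from $M/F$ and the other entries of $M$.

**Lemma 4.1.** *Let $M$ be generic and $q\in\mathbb R^n$. Let $F_1,\dots,F_k$ be the faces of positive codimension that contain $q$ in their relative interiors. Denote their codimensions by $c_i$ and put $c=\sum c_i$. Then:*

*i) The subspace $\bigcap_i\operatorname{lin}F_i$ has codimension $c$. In particular $c\le n$, and $c\le n-1$ if $q\neq0$.*

*ii) In suitable affine coordinates $(y_0,\dots,y_k)\in\mathbb R^{n-c}\times\prod_i\mathbb R^{c_i}$ centered at $q$, the set $\mathcal K(M)$ agrees near $q$ with*
$$\{y\mid y_i\in\mathcal K(M/F_i)\text{ for some } i\ge1\}.$$

*iii) The complement of $\mathcal K(M/F_i)$ has at least $2^{c_i}$ components.*

**Example 4.2.** Consider
$$
M=-\begin{bmatrix}1&-3&1\\ 1&1&-3\\ -3&1&1\end{bmatrix}.
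$$
Its $2\times2$ minors have absolute value 4 or 8, and its determinant is 16, so no minor vanishes. On the other hand,
$$
(1,1,1)^\top=m_1+4e_3=m_2+4e_1=m_3+4e_2 .
$$
Thus three facets in distinct planes cross along a ray, and $\mathcal K(M)$ has at least six local complementary components at every point of that ray. By Lemma 4.1, a generic $3\times3$ matrix has at most four at every non-zero point. Hence $M$ is equivalent to no generic matrix, and it is not stable.

This contradicts [2, Corollary 6.8] and the sufficiency part of [2, Theorem 6.7], whose proof does not account for concurrent facets. We use neither statement.

### 4.2. Rigidity

Near a typical point of a ridge, $\mathcal K(M)$ consists of four half-hyperplanes. The same is true where two facets cross. To tell these situations apart we use the faces of codimension three.

**Definition 4.3.** A generic matrix $M$ of order $n\ge3$ is *prismatic* if the following holds for every face $F$ of codimension three. Let $e_i,m_i$, $i\in[1..3]$, be the generators of $M/F$. The twelve arcs in which the facets of $M/F$ meet the unit sphere intersect only at common endpoints and at one crossing of $e_im_j$ with $e_jm_i$ for each pair $\{i,j\}$.

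**Lemma 4.4.** *Let $n\ge 3$ and let $A^0$ have positive entries. If $\varepsilon>0$ and $(A,\varepsilon)$ is close enough to $(A^0,0)$, then $-I-\varepsilon A$ is prismatic whenever it is generic.*

The *nerve* of $M$ is the collection of all sets of facet labels whose facets have a common non-zero point.

**Theorem 4.5.** *Let $M,N\in\mathbb R^{n\times n}$ be prismatic. Suppose that either*

*a) $M$ and $N$ are weakly equivalent, or*

*b) the pairs $(\mathbb R^{n+1},\mathbb R\times\mathcal K(M))$ and $(\mathbb R^{n+1},\mathbb R\times\mathcal K(N))$ have homeomorphic germs at the origin.*

*Then the nerve of $N$ is obtained from that of $M$ by a permutation of the $2n$ generator symbols.*

## 5. Perturbations of $-I$

We now construct many prismatic matrices with different nerves. The first step supplies the thresholds.

**Lemma 5.1.** *There is an integer $\kappa\ge2$ with the following property. For all large $d$ there is a set $\mathcal S$ of $(d-\kappa)\times d$ matrices with entries $\pm1$, of cardinality*
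$$
\Lambda\ge 2^{d^2-d\log d-O(d)},
$$
*such that, for every $B\in\mathbb R^{\kappa\times d}$ outside a proper algebraic subset:*

*i) for each $S\in\mathcal S$, the system $Sx=0$, $Bx=e_\kappa$ has a unique solution $x^S$;*

*ii) for each $j\in[1..d]$, the numbers $|x^S_j|$, $S\in\mathcal S$, are non-zero and pairwise distinct.*

Near $-I$, a bounded number of rows of the matrix suffices to realize all these systems as intersections of facets. Adding three more facets gives an intersection that is non-trivial exactly when a chosen entry exceeds the threshold $1/|x_j^S|$. Different entries can be tested independently, which leads to the following result.

**Proposition 5.2.** *Let $n$ be large, let $d=n-2\kappa-7$, and let $\Lambda$ be as in Lemma 5.1. Let $D\subset[1..n]$ have $d+1$ elements, and let $E$ be a set of off-diagonal positions in $D\times D$. Every neighborhood of $-I$ contains $(\Lambda+1)^{|E|}$ prismatic matrices that agree outside $E$ and have pairwise different nerves.*

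## 6. Application to the classification of $n$-dimensional LCPs

We can now state the main result.

**Theorem 6.1.** *The number of stable classes satisfies*
$$
n^4-n^3\log n-O(n^3)\le\log \mathrm{st}(n)\le n^4+O(n^3).
$$
*The lower bound is attained by generic matrices, no two of which are weakly equivalent. They can be chosen in any prescribed neighborhood of $-I$. Alternatively, they can be chosen with all entries positive.*

Positive matrices are strictly copositive, so their LCPs are solvable for every $q$ [1, Theorem 3.8.5]. Thus, requiring solvability for all $q$ does not change the leading term of the exponent. Requiring unique solvability leaves only the $P$-matrices. These are all equivalent, since their maps $f_M$ are homeomorphisms.

In applications only some entries of $M$ can be tuned. The next result gives the largest possible contribution of each parameter.

**Theorem 6.2.** *Let $1\le p\le n^2$. The non-degenerate matrices in any $p$-dimensional affine subspace of $\mathbb R^{n\times n}$ fall into at most $2^{p(n^2+O(n))}$ strong equivalence classes. Some $p$-dimensional affine subspace contains $2^{p(n^2-O(n\log n))}$ generic, hence stable, matrices, no two of which are weakly equivalent.*

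The count restricts the form that a classification can take, and it shows that most stable classes are very thin.

**Corollary 6.3.**

*i) Some connected component of the set of matrices without vanishing minors meets $2^{n^4-O(n^3\log n)}$ stable classes.*

*ii) If the signs of $m$ polynomials of degree at most $\delta$ determine the class of every generic matrix, then $m\delta\ge2^{n^2-O(n\log n)}$.*

*iii) There is a constant $C$ such that, with $R=2^{n^2-Cn\log n}$, all but a fraction $2^{-n^3}$ of the stable classes have both of the following properties. They contain no integer matrix with entries in $[-R,R]$. They contain no ball of radius $1/R$, in the entrywise maximum norm, whose center has entries in $[-1,1]$.*

By ii) and (3.1), the list $\Sigma_n$ has optimal length, to leading order in the exponent, among lists of polynomially bounded degree.

## 7. Conclusions

The logarithm of the number of stable LCP classes is asymptotic to $n^4$. The signs of the minors account for only $O(n^3)$ of these bits, whereas the intersection pattern of the facets accounts for nearly all of them. We have not determined whether the term $n^3\log n$ in the lower bound is necessary. The analogous counts for symmetric matrices, and for problems with a bounded number of solutions, also remain open.

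## Appendix A. Proofs

We use three published results.

**(R1)** *(Warren [6]; Pollack and Roy [7].)* Given $m$ real polynomials of degree at most $\delta\ge1$ in $p\le m$ variables, the sets on which their sign vector is constant have at most $(C_0\delta m/p)^p$ connected components in total. Here $C_0$ is an absolute constant.

**(R2)** *(Kahn, Komlós and Szemerédi [9], extending Odlyzko [8].)* For every sufficiently large constant $\kappa$, the following holds with probability tending to one as $d\to\infty$. Independent uniform random vectors $v_1,\dots,v_{d-\kappa}\in\{\pm1\}^d$ are linearly independent, and their span contains no element of $\{\pm1\}^d$ other than the $\pm v_i$.

**(R3)** *(Brakensiek, Gopi and Makam [11, Theorem 1.15].)* Let $\sigma_1,\dots,\sigma_k$ be sets of at most $n$ columns of a generic matrix with $n$ rows. Then
$$
\dim\bigcap_i\operatorname{lin}\sigma_i=\max_{\Pi}\Big(\sum_{\beta\in\Pi}\Big|\bigcap_{i\in\beta}\sigma_i\Big|-(|\Pi|-1)n\Big),
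$$
where $\Pi$ ranges over the partitions of $[1..k]$.

### Proof of Proposition 3.3

The forms $\ell_{h,\alpha}$ include the coordinate functions, so they have rank $n$. The signs of their maximal minors determine which sign vectors $(\operatorname{sgn}\ell_{h,\alpha}(q))_{h,\alpha}$ occur [12, Chapter 3]. Hence the same sign vectors occur for $M$ and $N$.

For every non-zero sign vector $X$ that occurs, choose points $u_X$ and $u'_X$ realizing it for $M$ and $N$, respectively. The cones spanned by these points along chains of sign vectors form barycentric subdivisions of the two hyperplane arrangements. Therefore $u'_X\mapsto u_X$ extends to a piecewise linear homeomorphism $\varphi$ that preserves sign vectors. By Cramer's rule,
$$
\operatorname{sgn}\big(C_M(\alpha)^{-1}\varphi(q)\big)=\operatorname{sgn}\big(C_N(\alpha)^{-1}q\big)\quad\text{for all }\alpha,q .
$$
So $\varphi$ maps each face of $N$ onto the equally labelled face of $M$.

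On each orthant $O$ put $\psi=(f_N|_O)^{-1}\circ\varphi^{-1}\circ f_M$. This is a homeomorphism of $O$ that preserves each face of $O$. The definitions agree on common faces, and together they give the required homeomorphism $\psi$. ∎

### Proof of Corollary 3.4

The polynomials in $\Sigma_n$ have integer coefficients. Each one is therefore either identically zero or non-zero at a given generic matrix. Their signs are constant near that matrix, so Proposition 3.3 applies. The second claim follows from the density of generic matrices. ∎

### Proof of Lemma 4.1

*i)* We may assume $k\ge1$. If the entries of $G\in\mathbb R^{n\times n}$ are algebraically independent over $\mathbb Q(M)$, then $G[I,-M]$ is generic. Hence (R3) applies to the generator sets $\sigma_i$ of the faces $F_i$.

Take a maximizing partition $\Pi$ and put $\tau_\beta=\bigcap_{i\in\beta}\sigma_i$. The subspace $\bigcap_\beta\operatorname{lin}\tau_\beta$ is contained in $\bigcap_i\operatorname{lin}\sigma_i$ and has dimension at least $\sum_\beta|\tau_\beta|-(|\Pi|-1)n$. The two subspaces are thus equal, so $q\in\operatorname{lin}\tau_\beta$ for every $\beta$.

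The expansion of $q$ in the independent set $\sigma_i$ has no zero coefficient. This forces $\sigma_i=\tau_\beta$ for $i\in\beta$. The faces are distinct, so all blocks are singletons, and (R3) gives dimension $n-c$.

*ii)* Let $\pi_i:\mathbb R^n\to\mathbb R^n/\operatorname{lin}F_i$ be the projection. A facet containing $q$ has exactly one $F_i$ as a face, and near $q$ it coincides with the preimage of its image under $\pi_i$. Let $J$ be the set of indices unused by $F_i$. In the basis $(\pi_i e_j)_{j\in J}$, the vectors $(\pi_i m_j)_{j\in J}$ are the columns of $-(M/F_i)$. So the images in question are the facets of $M/F_i$. By i), the map $(\pi_1,\dots,\pi_k)$ is surjective, which provides the coordinates.

*iii)* Put $N=M/F_i$. The indicator functions $\chi_\alpha$ of the complementary cones of $N$ are constant on each component of the complement of $\mathcal K(N)$. Suppose that $\sum a_\alpha\chi_\alpha$ is constant on the whole complement.

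Distinct facets of $N$ span distinct hyperplanes. Across a typical point of $P(h,\alpha)$, therefore, only $\chi_\alpha$ and $\chi_{\alpha\cup\{h\}}$ jump, and so $|a_\alpha|=|a_{\alpha\cup\{h\}}|$. Thus $a_\emptyset=0$ implies $a=0$, and such vectors $a$ form a space of dimension at most one. The $\chi_\alpha$ then span a space of dimension at least $2^{c_i}-1$ modulo constants. This requires at least $2^{c_i}$ components. ∎

### Proof of Lemma 4.4

Let $F$ have codimension three, and number its unused indices $1,2,3$. For $M=-I-\varepsilon A$ we have $M/F=-I-\varepsilon A_{J,J}+O(\varepsilon^2)$, where in this proof the implied constants may depend on $A^0$. Hence the generators $m_i$ of $M/F$ have positive coordinates and, for $\{i,j,k\}=\{1,2,3\}$,
$$
m_i=(1+O(\varepsilon))e_i+(\varepsilon A_{ji}+O(\varepsilon^2))m_j+(\varepsilon A_{ki}+O(\varepsilon^2))m_k .
$$

Project radially to the plane $q_1+q_2+q_3=1$. The triangle $m_1m_2m_3$ lies in the interior of $e_1e_2e_3$. Each $m_i$ is close to $e_i$ and lies in the interior of $e_im_jm_k$. The three segments $e_im_i$ therefore cut the region between the two triangles into three quadrilaterals $e_ie_jm_jm_i$, all of whose angles are less than $\pi$.

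The twelve arcs become the six sides of the two triangles and the six diagonals of these convex quadrilaterals. Their only crossings are the three required ones. ∎

### Proof of Theorem 4.5

We first treat case a). Let $\phi$ be a homeomorphism with $\phi(\mathcal K(M))=\mathcal K(N)$.

*Step 1: local invariants.* Near each point $q$, the set $\mathcal K(M)$ is a cone with apex $q$. Let $\nu(q)$ be the number of components of its complement in a small ball centered at $q$, and put $X_r=\{q\mid \nu(q)=r\}$.

Each $X_r$ is also conical near $q$, so its components in a small ball do not depend on the radius. We call them its local components at $q$. Images of small balls under $\phi$ contain, and are contained in, small balls. Hence $\phi$ preserves $\nu$ and induces bijections between local components. These bijections preserve the relation of lying in the closure of one another.

Lemma 4.1 and Definition 4.3 give the following table, in the notation of that lemma.

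| $c$ | Faces $F_i$ | $\nu(q)$ |
|---|---|---|
| 1 | one facet | 2 |
| 2 | one ridge, or two facets | 4 |
| 3 | a ridge and a facet, or three facets | 8 |
| 3 | one face of codimension three | 11 |
| $\ge4$ | any | $\ge16$ |

The points with $c\ge r$ lie in finitely many subspaces of codimension at least $r$.

When $c=3$, the set $\mathcal K(M)$ is locally the product of $\mathbb R^{n-3}$ with the cone over a 4-regular graph on the sphere. The vertices of this graph are the local components of $X_4$, and its edges are those of $X_2$. Thus $\phi$ induces an isomorphism between the graphs at $q$ and $\phi(q)$. Call a vertex a *ridge vertex* if it lies in a ridge. There are two cases.

- If $\nu(q)=8$, the graph is that of an octahedron. Two distinct non-adjacent vertices either lie in the same ridge, or neither is a ridge vertex.
- If $q$ is interior to a face of codimension three, the graph has six ridge vertices $e_i,m_i$ and three crossings. Its edges form the triangles $e_1e_2e_3$ and $m_1m_2m_3$, and join the crossing indexed by $\{i,j\}$ to $e_i,e_j,m_i,m_j$. Euler's formula gives the value 11 in the table. A ridge vertex lies in three triangles of the graph and a crossing lies in two. Hence every isomorphism preserves ridge vertices.

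*Step 2: ridges.* Let $R$ be a ridge of $M$. Call $q\in R\cap X_4$ *good* if $\phi(q)$ lies in a ridge of $N$. This property is locally constant on $R\cap X_4$.

At a point of $R\cap X_8$, the two local components of $X_4$ contained in $R$ are non-adjacent vertices of an octahedron. So are their images. Hence they are both good or both not good.

The set $R\cap(X_4\cup X_8)$ is connected. Indeed, it is obtained from the relative interior of $R$ by deleting a subset of finitely many subspaces, each of dimension at most $\dim R-2$. Also $R\cap X_4$ is dense in it. Therefore either all points of $R\cap X_4$ are good, or none is.

A typical point of a codimension-three face of $R$ has $\nu=11$, and by Step 1 the nearby points of $R\cap X_4$ are good. So all points of $R\cap X_4$ are good. Applying the same argument to $\phi^{-1}$, we see that a point of $X_4$ lies in a ridge if and only if its image does.

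*Step 3: facets.* Let $P$ be a facet of $M$. For $q\in P\cap X_2$, the point $\phi(q)$ lies in a unique facet of $N$, and that facet is locally constant in $q$.

A point of $X_4$ in the relative interior of $P$ is a crossing of two facets. By Step 2, so is its image. At such a crossing, two of the four local components of $X_2$ belong to the same facet exactly when they do not border a common local component of the complement. Hence the two pieces of $P$ are mapped into the same facet.

Deleting the points with $\nu\ge8$ does not disconnect the relative interior of $P$. It follows that $\phi(P\cap X_2)$, and by continuity $\phi(P)$, lies in one facet of $N$. The same holds for $\phi^{-1}$, and no facet contains another. So $\phi$ maps facets onto facets.

The intersection of all facets is $\{0\}$. A set of facets therefore belongs to the nerve exactly when its intersection is larger than the intersection of all facets. Hence $\phi$ induces an isomorphism of nerves.

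*Step 4: labels.* A point $q\ne0$ lies in
$$
\sum_i c_i2^{c_i-1}\le (n-1)2^{n-2}
$$
facets, with equality exactly when $q$ is on the ray of a generator. The largest members of the nerve are therefore the $2n$ sets consisting of all facets with a given generator. The isomorphism permutes these sets, and a facet label is determined by which of them it belongs to. So the isomorphism comes from a permutation of the generator symbols.

*Case b).* Replace every face by its product with $\mathbb R$. This changes neither codimensions nor the local invariants. Let $\phi$ represent the homeomorphism of germs. Choose open balls $\Omega,\Omega'$ centered at the origin such that $\phi^{-1}$ is defined on $\Omega'$ and $\phi(\Omega)\subseteq\Omega'$.

Every face meets these balls in a convex set of full dimension in that face. Step 2 therefore applies to $\phi$ on $\Omega$ and to $\phi^{-1}$ on $\Omega'$. Step 3 then shows that $\phi$ maps the germ of each facet into the germ of a facet. By symmetry it induces a bijection between facet germs. Since intersections of facets are cones, their germs determine the nerve, and Step 4 finishes the proof. ∎

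### Proof of Lemma 5.1

Fix $\kappa\ge2$ as in (R2) and put $r=d-\kappa$. For large $d$, at least half of all $r\times d$ sign matrices have rows that satisfy (R2), with no two rows differing, up to sign, in exactly one coordinate.

The kernel of such a matrix lies in no coordinate hyperplane. Otherwise some $e_j$ would be in the row space, and changing the $j$th sign of the first row would give an additional sign vector in that space.

Each row space arises from at most $2^rr!$ of these matrices. Keep one matrix for each row space. This gives a set $\mathcal S$ of cardinality
$$
\Lambda\ge\frac{2^{rd-1}}{2^rr!}\ge2^{d^2-d\log d-O(d)} .
$$

Let $L=\ker S$, which has dimension $\kappa$. Outside a proper algebraic set of matrices $B$, the restriction $B|_L$ is invertible. The solution $x^S=(B|_L)^{-1}e_\kappa$ is a rational function of $B$ that takes every non-zero value in $L$. In particular, $x_j^S$ is not identically zero.

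Let $S'\ne S$ have kernel $L'$. Choose $B$ such that both restrictions are invertible, $x^S_j\ne0$ and $x^S\notin L'$. This is possible because each condition defines a non-empty Zariski-open set. Let $\xi$ be a row vector that vanishes on $L'$ and satisfies $\xi x^S=1$.

Replacing $B$ by $B+\tau e_\kappa\xi$, with $\tau$ small, leaves $x^{S'}$ unchanged and divides $x^S$ by $1+\tau$. So the rational function $(x_j^S)^2-(x_j^{S'})^2$ is not identically zero. There are finitely many conditions, and the lemma follows. ∎

### Proof of Proposition 5.2

*Step 1: the matrices.* Name the $2\kappa+6$ indices outside $D$
$$
g_0,\dots,g_\kappa,\qquad s_0,\dots,s_\kappa,s_*,\qquad a,\ b,\ t .
$$
Call $s_0,\dots,s_\kappa,s_*$ *auxiliary*. Put $s(g_k)=s_k$, and $s(i)=s_*$ for $i\in D$.

For $i\in D$, identify $D_i=D\setminus\{i\}$ with $[1..d]$ in increasing order. Choose a positive rational matrix $B$, with $\kappa$ rows and with columns indexed by $D$, such that every $B_{\cdot,D_i}$ satisfies the conclusions of Lemma 5.1. Denote the resulting solutions by $x^{i,S}\in\mathbb R^{D_i}$.

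For $(i,j)\in E$, the thresholds $1/|x_j^{i,S}|$ cut $(0,\infty)$ into $\Lambda+1$ open intervals. Select one rational number in each. Let $H\ge1$ be an integer, to be fixed below. Consider all matrices $A$ such that:

- $A_{ij}$ is one of the selected numbers, for $(i,j)\in E$;
- $A_{g_k,l}=B_{kl}$, for $1\le k\le\kappa$ and $l\in D$;
- $A_{h,s(h)}=H^2$, for $h\in\{g_0,\dots,g_\kappa\}\cup D$;
- all other entries equal 1.

These are $(\Lambda+1)^{|E|}$ positive rational matrices.

*Step 2: the tests.* Fix $(i,j)\in E$ and $S\in\mathcal S$. Write $x=x^{i,S}$ and $D^\pm=\{l\in D_i\mid \pm x_l>0\}$. The *test* $(i,j,S)$ is the following set of facet labels $P(h,\alpha)$.

| Type $h$ | Sets $\alpha$ |
|---|---|
| $g_0$ | $\{s_0\}\cup\{l\in D_i: v_lx_l>0\}$, where $v$ is a row of $S$ or the negative of its first row |
| $g_k$, $1\le k<\kappa$ | $\{s_k\}\cup D^+$ and $\{s_k\}\cup D^-$ |
| $g_\kappa$ | $\{s_\kappa\}\cup D^+$ and $\{s_\kappa,a\}\cup D^-$ |
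| $i$ | $\{s_*,j\}$ and $\{s_*,a,b\}$ |
| $t$ | $D_i\cup\{a,b\}$ |

The test does not depend on $A$. It has $(d-\kappa+1)+2\kappa+3=n-\kappa-3$ members.

*Step 3: the limit $\varepsilon\to0$.* Let $T=\{g_0,\dots,g_\kappa,i,t\}$ and $V=[1..n]\setminus T$. Every set $\alpha$ in the table lies in $V$. For $M=-I-\varepsilon A$, use the coordinates
$$
y=q_V,\qquad u=q_T/\varepsilon .
$$
The coordinate rays are unchanged. For $l\in V$, the generator $m_l$ becomes $(y,u)=(e_l+\varepsilon A_{V,l},\,A_{T,l})$. At $\varepsilon=0$ the complementary cone indexed by $\alpha\subseteq V$ is still simplicial and full-dimensional, and its facet $P(h,\alpha)$ is given by
$$
y\ge0,\qquad u_h=\sum_{l\in\alpha}A_{hl}y_l,\qquad u_{h'}\ge\sum_{l\in\alpha}A_{h'l}y_l\quad(h'\in T\setminus\{h\}). \tag{A.1}
$$
The linear forms defining the facet are the rows of the inverse of the generator matrix, with unit vectors on the coordinate rays. They therefore depend continuously on $(A,\varepsilon)$, including at $\varepsilon=0$.

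Consider the equations in (A.1) for all members of the test, and put $\hat y_l=\operatorname{sgn}(x_l)y_l$ for $l\in D_i$. We have
$$
\sum_{l:\,v_lx_l>0}y_l=\tfrac12\Big(v\hat y+\sum_{l\in D_i}y_l\Big).
$$
After eliminating $u_{g_0}$, the equations of type $g_0$ say that $v\hat y$ is the same for all listed $v$. Since a row and its negative are both listed, they say that $S\hat y=0$.

Similarly, types $g_1,\dots,g_\kappa$ give $B_{\cdot,D_i}\hat y=y_ae_\kappa$, and type $i$ gives $A_{ij}y_j=y_a+y_b$. Thus the equations determine $u$ from $y$, and otherwise amount to
$$
y_l=y_a|x_l|\quad(l\in D_i),\qquad y_b=y_a\big(A_{ij}|x_j|-1\big). \tag{A.2}
$$
The free variables are $y_a$ and the $\kappa+2$ auxiliary coordinates. The solution space has dimension $\kappa+3$, so the $n-\kappa-3$ equations are linearly independent.

Suppose that $A_{ij}|x_j|<1$. At a common point of the limit facets, $y\ge0$ and (A.2) force $y$ to vanish on $D_i\cup\{a,b\}$. The equation of type $t$ then gives $u_t=0$. Every auxiliary index occurs in some set $\alpha$ of the test, and (A.1) gives $u_t\ge\sum_{l\in\alpha}y_l$. So the auxiliary coordinates vanish too. The only common point is the origin.

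Suppose instead that $A_{ij}|x_j|>1$. Take the solution with $y_a=1$ and all auxiliary coordinates equal to $1/H$. Then $y>0$. We check the remaining inequalities in (A.1).

- Let $h'\ne t$. Then $u_{h'}\ge H$. A set $\alpha$ of another type does not contain $s(h')$, so $\sum_{l\in\alpha}A_{h'l}y_l$ is bounded independently of $H$.
- Let $h'=t$. A set $\alpha$ of another type contains one auxiliary index and omits $b$ or $j$. Hence $u_t-\sum_{l\in\alpha}y_l\ge\min\{y_b,y_j\}-1/H$.

For large $H$ all inequalities are therefore strict. There are finitely many tests and selected numbers, so we can fix one $H$ that works for all of them.

*Step 4: perturbation.* Both outcomes persist under small changes of the defining linear forms. The absence of a common non-zero point persists by compactness of the unit sphere. A solution of linearly independent equations that satisfies all inequalities strictly also persists.

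Choose one small generic matrix $W$ and one small rational $\varepsilon>0$, and associate to each $A$ the matrix
$$
M_A=-I-\varepsilon(A+W).
$$
These matrices are generic, agree outside $E$, and lie in the prescribed neighborhood of $-I$. They are prismatic by Lemma 4.4. The test $(i,j,S)$ belongs to the nerve of $M_A$ if and only if $A_{ij}>1/|x_j^{i,S}|$. Any two choices of $A$ are separated by some threshold, so their nerves differ. ∎

### Proof of Theorem 6.2

Restrict $\Sigma_n$ to the affine subspace. By (3.1) and (R1), it has at most
$$
\big(C_0n^22^{n^2+n}/p\big)^p\le2^{p(n^2+O(n))}
$$
sign vectors there. Proposition 3.3 gives the upper bound.

By Theorem 4.5, each weak equivalence class contains at most $(2n)!$ of the matrices in Proposition 5.2. These matrices therefore represent at least
$$
\Lambda^{|E|}/(2n)! \tag{A.3}
$$
weak classes, where $\log\Lambda\ge n^2-n\log n-O(n)$.

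If $p\le d(d+1)$, take $|E|=p$. Otherwise take $|E|=d(d+1)\ge p(1-O(1/n))$ and enlarge the affine subspace to dimension $p$. In both cases (A.3) is at least $2^{p(n^2-O(n\log n))}$. ∎

### Proof of Theorem 6.1

The upper bound follows from Corollary 3.4 and Theorem 6.2 with $p=n^2$.

For the lower bound, take $|E|=d(d+1)=n^2-O(n)$ in (A.3). Its logarithm is then at least $n^4-n^3\log n-O(n^3)$. The matrices lie in the prescribed neighborhood of $-I$ and are stable by Corollary 3.4.

It remains to obtain positive matrices. Apply Proposition 5.2 in order $n-1$, with $E$ as large as possible. For each resulting matrix $M$, put
$$
\widetilde M=\begin{bmatrix}M+uv^\top/w&u\\ v^\top&w\end{bmatrix},
$$
where the entries of $u,v,w$ are positive and algebraically independent over $\mathbb Q(M)$. Then $\widetilde M$ is generic, and its entries are positive when $w$ is small enough.

If $F$ is the ray of its generator $m_n$, then $\widetilde M/F=M$. By Lemma 4.1, the germ of $\mathcal K(\widetilde M)$ at $m_n$ is affinely isomorphic to the germ of $\mathbb R\times\mathcal K(M)$ at the origin.

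Fix one such matrix $\widetilde M_0$. Up to translation, the germ of $\mathcal K(\widetilde M_0)$ at a point is determined by the faces $F_1,\dots,F_k$ of Lemma 4.1. Since $k\le n$ and there are $3^n$ faces, at most $3^{n^2}$ germs occur.

If $\widetilde M$ is weakly equivalent to $\widetilde M_0$, the germ of $\mathbb R\times\mathcal K(M)$ is ambiently homeomorphic to one of these. By Theorem 4.5 b), each germ accounts for at most $(2n)!$ matrices $M$. So each weak class contains at most $3^{n^2}(2n)!$ of the matrices $\widetilde M$. Both this loss and the passage from $n$ to $n-1$ are absorbed in the term $O(n^3)$. ∎

### Proof of Corollary 6.3

*i)* There are fewer than $4^n$ minors, each of degree at most $n$. By (R1), the set where none vanishes has $2^{O(n^3)}$ components. Every stable class meets this set, so the claim follows from Theorem 6.1.

*ii)* Repeat each polynomial $n^2$ times, so that (R1) applies. Corollary 3.4 then gives $\mathrm{st}(n)\le(C_0\delta m)^{n^2}$, and Theorem 6.1 yields the claim.

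*iii)* There are at most $(2R+1)^{n^2}$ integer matrices with entries in $[-R,R]$. Rounding its center towards zero shows that any ball as in the statement contains one of these matrices divided by $R$. So at most $2(2R+1)^{n^2}$ classes fail one of the two properties. By Theorem 6.1, this is at most $2^{-n^3}\mathrm{st}(n)$ when $C$ is large enough. ∎
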